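# Robust Multiclass Learning at the Natarajan Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployed classifier often has to be correct on every perturbation of its input. For binary hypothesis classes, this requirement was recently shown to cost no additional samples. We determine its cost for multiclass classes, up to logarithmic factors. Over classes of Natarajan dimension $d_{\rm N}$ and DS dimension $d_{\rm DS}$, with at most $K$ perturbations per input, the worst-case agnostic sample complexity is
$$\widetilde\Theta\left(\frac{d_{\rm N}}{\varepsilon^2}+\frac{d_{\rm DS}+d_{\rm N}\log K}{\varepsilon}\right).$$
Perturbations therefore leave the $1/\varepsilon^2$ term unchanged. Moreover, $\log K$ multiplies only the Natarajan dimension, which can be arbitrarily smaller than the DS dimension. The upper bound extends to partial concept classes and to norm balls with tolerance.

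## 1 Introduction

The inputs that a classifier receives after deployment are often modified by someone with a stake in its output. A standard way to account for this is to attach to each input $x$ a set $U(x)$ of perturbations, and to count the classifier as correct only if it returns the true label on all of $U(x)$. Learning under this loss is known as *adversarially robust* PAC learning.

With two labels, the statistical cost of robustness is understood. Montasser, Hanneke and Srebro (2019) proved that VC classes are robustly learnable. Montasser (2026) and Hanneke and Shaeiri (2026) showed that the ordinary realizable rate is attainable for every $U$, and the latter also obtained the ordinary agnostic rate.

Multiclass learning without perturbations is understood as well. The DS dimension characterizes learnability (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022), and the agnostic sample complexity is $\widetilde\Theta(d_{\rm N}/\varepsilon^2+d_{\rm DS}/\varepsilon)$ (Cohen et al., 2025; Pabbaraju, 2026; see also Li et al., 2026).

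Neither line of work gives the sample complexity of robust multiclass learning. The binary arguments count error patterns, as do the uniform convergence bounds of Attias, Kontorovich and Mansour (2022) for $|U(x)|\le K$. With many labels this count is governed by the graph dimension, which can be infinite for a learnable class (Daniely et al., 2015). One can instead boost a multiclass learner over all perturbed copies of the sample, following Montasser, Hanneke and Srebro (2019, 2020). This yields $\widetilde O(d_{\rm DS}\,\mathrm{polylog}(K)/\varepsilon^2)$, in which the three sources of difficulty are multiplied together.

We determine the correct dependence on all of these parameters. The paper contributes:

1. A learner that uses $\widetilde O\bigl(d_{\rm N}/\varepsilon^2+(d_{\rm DS}+d_{\rm N}\log K)/\varepsilon\bigr)$ examples, for any number of labels. Its guarantee improves as the optimal risk decreases, and the first term disappears in the realizable case.
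2. Extensions to partial concept classes and to norm balls with tolerance. For balls, the ambient dimension multiplies only the $1/\varepsilon$ term.
3. Lower bounds that match, up to logarithmic factors, for all values of $d_{\rm N}\le d_{\rm DS}$ and $K$.

## 2 Framework and Method

Let $\mathcal H$ be a nonempty class of functions from $\mathcal X$ to $\mathcal Y$. We take both sets to be countable, only to avoid questions of measurability. Each input $x$ has a known nonempty set $U(x)\subseteq\mathcal X$ of at most $K$ perturbations. A classifier $f$ *fails* on $(x,y)$ if $f(z)\ne y$ for some $z\in U(x)$. For a distribution $P$ of examples, let
$$R(f)=P\{(x,y): f\text{ fails on }(x,y)\},\qquad R^\star=\inf_{h\in\mathcal H}R(h).$$
Learners receive i.i.d. examples from $P$, may be randomized, and may output any classifier. We write $\log$ for $\log_2$ and set
$$\lambda=\log(2K)\ge1 .$$
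All constants, including those in $O(\cdot)$, are universal.

A *pseudo-cube* of dimension $m$ is a nonempty finite set $\mathcal P\subseteq\mathcal Y^m$ such that, for every $p\in\mathcal P$ and every coordinate $i$, some $q\in\mathcal P$ differs from $p$ exactly at $i$. The *DS dimension* of $\mathcal H$ is the largest $m$ for which the restriction of $\mathcal H$ to some $m$ points contains a pseudo-cube. The *Natarajan dimension* is the largest $m$ for which such a restriction contains a product of $m$ two-element sets. Throughout, these dimensions are at most $d_{\rm DS}$ and $d_{\rm N}$ respectively, where $1\le d_{\rm N}\le d_{\rm DS}$.

**Theorem 2.1.** *For every $n\ge2$ there is a learner using $3n$ examples whose output $\hat f$ satisfies, for every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R(\hat f)\le R^\star+C\sqrt{R^\star\,\frac{d_{\rm N}\log^5n+\log(1/\delta)}{n}}+C\,\frac{d_{\rm DS}+\lambda d_{\rm N}\log^5n+\log(1/\delta)}{n}.$$

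Let $M$ be the least number of examples such that every pair $(\mathcal H,U)$ as above has a learner achieving $R(\hat f)\le R^\star+\varepsilon$ with probability at least $1-\delta$ under every $P$. Define $M_{\rm re}$ in the same way for distributions with $R^\star=0$.

**Theorem 2.2.** *For all integers $1\le d_{\rm N}\le d_{\rm DS}$ and $K\ge1$, and all $\varepsilon,\delta\in(0,1/100)$,*
$$cB\le M\le CB\log^5B,\qquad B=\frac{d_{\rm N}+\log(1/\delta)}{\varepsilon^2}+\frac{d_{\rm DS}+\lambda d_{\rm N}}{\varepsilon}.$$
*The same holds for $M_{\rm re}$ with $B=(d_{\rm DS}+\lambda d_{\rm N}+\log(1/\delta))/\varepsilon$.*

The factor $\log^5B$ between the two bounds depends on $K$ only through $\log\log K$.

### 2.1 Construction of the learner

The learner splits its data into three samples of size $n$. The first restricts the possible labels at each point, the second produces a finite family of classifiers, and the third selects one of them. Restricting labels in order to separate the two dimensions follows Brukhim et al. (2022) and Cohen et al. (2025). Selecting from a data-dependent family follows Hopkins et al. (2022).

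For the analysis, fix $h\in\mathcal H$ and call an example *good* if $h$ does not fail on it. The learner does not know which examples are good.

#### 2.1.1 A menu that survives every perturbation

A *menu* of size $\ell$ assigns to each point $z$ a set $\Lambda(z)$ of at most $\ell$ labels. It *covers* $(x,y)$ if $y\in\Lambda(z)$ for all $z\in U(x)$.

Let $\mathcal A$ be the ordinary one-inclusion predictor (Lemma A.1). Given a sample $S=(x_i,y_i)_{i\le n}$, we run it on every perturbation of every subsample and keep all the answers:
$$\Lambda_S(z)=\Bigl\{\mathcal A\bigl(\{(z_i,y_i)\}_{i\in I}\bigr)(z)\ :\ I\subseteq[n],\ z_i\in U(x_i)\text{ for }i\in I\Bigr\}.$$
This menu has size $(K+1)^n\le2^{\lambda n}$, but its error bound does not involve $K$.

**Proposition 2.1.** *With probability at least $1-\delta$, the good examples not covered by $\Lambda_S$ have $P$-mass at most $(4d_{\rm DS}+8\ln(1/\delta))/n$.*

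The proof applies exchangeability to an event that already quantifies over all perturbations, as Csillag, Struchiner and Goedert (2025) do when calibrating a fixed score. It also fixes one offending perturbation for each leave-one-out failure, as in Hanneke and Shaeiri (2026).

#### 2.1.2 From a large menu to a short description

The usual cost of learning inside a menu of size $\ell$ is about $d_{\rm N}\log\ell$ examples (Brukhim et al., 2022), which here would exceed $n$. We instead replace $\ell$ by $\sqrt\ell$ repeatedly. Each replacement costs about $d_{\rm N}$ leave-one-out errors, and only $\log\log\ell$ replacements are needed.

**Proposition 2.2.** *Let $n\ge\max\{2,d_{\rm N}\}$ and let $\Lambda$ be a menu of size $2^{n^2}$. There are an integer $\kappa=O(d_{\rm N}\log^3n)$ and a map $\rho$ from $\kappa$-tuples of labeled points to classifiers, depending only on $\mathcal H,\Lambda,n,d_{\rm N}$, with the following property. Let $h\in\mathcal H$, and let $E$ be a nonempty set of at most $n^2$ labeled points $(z,h(z))$ with $h(z)\in\Lambda(z)$. Then $\rho$ maps some tuple in $E^\kappa$ to a classifier that is correct on all of $E$.*

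Each replacement uses a list version of the one-inclusion predictor, as in Charikar and Pabbaraju (2023). Lists are also shortened recursively in the boosting method of Brukhim et al. (2023). A related doubly logarithmic bound for square-free flag complexes appears in Constantinescu, Kahle and Varbaro (2016).

#### 2.1.3 Via voting and discarding

Boosting over the perturbations takes about $\lambda\log n$ rounds. Guessing a suitable classifier in every round would put $\lambda$ into the logarithm of the size of the final family, and hence into the $1/\varepsilon^2$ term. We guess only when no available classifier does well on the remaining examples, good or not. In that case any guess lets us discard a constant fraction of the total weight, so it happens only $O(\log n)$ times.

Let $(x_i,y_i)_{i\le n}$ now denote the second sample, and let $\omega_{t,i,j}$, for $t\ge0$ and $i,j\in[n]$, be independent uniform seeds in $[0,1]$. For a sequence of classifiers $G=(g_1,\dots,g_t)$, define
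$$N_i(z)=\#\{s\le t:g_s(z)\ne y_i\},\qquad W_i=\sum_{z\in U(x_i)}4^{N_i(z)},\qquad w_i=W_i^{1/\lambda}.$$
Let $\pi_i$ be the distribution on $U(x_i)$ with $\pi_i(z)=4^{N_i(z)}/W_i$, and let $e_i(g)=\pi_i\{z:g(z)\ne y_i\}$.

Draw $z_{ij}\sim\pi_i$ using the seed $\omega_{t,i,j}$, by inverting the distribution function in a fixed order on $\mathcal X$. Each $\sigma\in([n]^2)^\kappa$ gives a candidate
$$g_\sigma=\rho\bigl((z_{ij},y_i)_{(i,j)\in\sigma}\bigr).$$

We grow a tree whose nodes are pairs $(G,I)$ with $I\subseteq[n]$. The root has $G$ empty and $I=[n]$. At a node, write $t$ for the length of $G$ and $w(I)=\sum_{i\in I}w_i$, and use the first rule that applies.

- **Stop.** If $w(I)<2^{t/\lambda}$, the node is a leaf. It outputs the pointwise plurality vote of $G$, with fixed tie-breaking.
- **Vote.** If $\sum_{i\in I}w_ie_i(g_\sigma)\le w(I)/10$ for some $\sigma$, take the first such $\sigma$. The node has one child, obtained by appending $g_\sigma$ to $G$.
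- **Discard.** Otherwise, for every $\sigma$ the node has a child $\bigl(G,\{i\in I:e_i(g_\sigma)\le1/20\}\bigr)$.

Let $\mathcal F$ be the set of outputs of the leaves. The learner runs this construction with $\Lambda=\Lambda_S$ and returns a member of $\mathcal F$ that fails least often on the third sample.

**Proposition 2.3.** *Fix $h\in\mathcal H$ and a menu $\Lambda$ of size $2^{n^2}$. Suppose that*
$$n\ge C_0\bigl(\lambda d_{\rm N}\log^5n+\log(1/\delta)\bigr)\tag{1}$$
*for a sufficiently large constant $C_0$. Then $\log|\mathcal F|=O(d_{\rm N}\log^5n)$. Moreover, with probability at least $1-2\delta$, some $f\in\mathcal F$ satisfies*
$$P\{(x,y)\text{ good and covered}: f\text{ fails on }(x,y)\}=O\left(\frac{\lambda d_{\rm N}\log^5n+\log(1/\delta)}{n}\right).$$

Keeping exponential weights on the perturbations of each example is due to Feige, Mansour and Schapire (2015). The discarding rule resembles the container algorithm of Kleitman and Winston (1982). The generalization argument is a randomized compression bound, as in da Cunha, Larsen and Ritzert (2025).

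### 2.2 Extensions of the learner

Norm balls are infinite, but they can be discretized when the benchmark faces a slightly larger radius (Ashtiani, Pathak and Urner, 2025). Fix a norm on $\mathbb R^D$, and let $R_\tau$ be the robust risk for closed balls of radius $\tau>0$.

**Corollary 2.1.** *For a class $\mathcal H$ on $\mathbb R^D$ and $\gamma\in(0,1]$, one can guarantee $R_\tau(\hat f)\le\inf_{h\in\mathcal H}R_{(1+\gamma)\tau}(h)+\varepsilon$ with probability at least $1-\delta$ from*
$$\widetilde O\left(\frac{d_{\rm N}+\log(1/\delta)}{\varepsilon^2}+\frac{d_{\rm DS}+d_{\rm N}D\log(7/\gamma)}{\varepsilon}\right)$$
*examples.*

The result also applies to partial concept classes (Alon et al., 2021), whose members may be undefined at some points and are counted as wrong there.

**Corollary 2.2.** *Over countable binary partial classes of VC dimension at most $d\ge1$, the worst-case agnostic robust sample complexity is $\widetilde\Theta\bigl((d+\log(1/\delta))/\varepsilon^2+\lambda d/\varepsilon\bigr)$.*

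### 2.3 Tightness of the bound

The terms of Theorem 2.2 that do not involve $K$ are needed even without perturbations. The remaining term has no counterpart for total binary classes, and it requires a separate construction.

**Proposition 2.4.** *Let $d\ge1$, $r\ge2$ and $\varepsilon\le1/4$. There are a class of DS dimension at most $d$ and perturbation sets of size at most $2^r$ with the following property. For every learner using at most $dr/(16\varepsilon)$ examples, there is a $P$ with $R^\star=0$ under which $R(\hat f)>\varepsilon$ with probability at least $1/6$.*

The construction links each pair of examples by the parity relation of Popescu and Rohrlich (1994). This relation prevents two points from being shattered, yet no example reveals the label of another. Elsewhere each hypothesis outputs a private label, a device used by Daniely et al. (2015) and Pabbaraju (2024).

## 3 Conclusion

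We have determined, up to logarithmic factors, the worst-case sample complexity of robust multiclass learning with finite perturbation sets, in both the realizable and agnostic settings. It is a sum of three costs: $d_{\rm DS}/\varepsilon$ for restricting the labels, $d_{\rm N}\log K/\varepsilon$ for handling the perturbations, and $d_{\rm N}/\varepsilon^2$ for handling noise.

The learner is not computationally efficient, and we have not optimized the power of the logarithm. Removing that factor, and finding the rate for each individual pair $(\mathcal H,U)$, are questions we leave open.

## Appendix A: Proofs

The upper bound relies on two known results.

**Lemma A.1** (One-inclusion predictor; Daniely and Shalev-Shwartz, 2014, with the bound of Pabbaraju, 2026, Theorem 1 and Section 2.2). *There is a deterministic map $\mathcal A$ from finite multisets of labeled points to classifiers such that, for all $h\in\mathcal H$ and $z_1,\dots,z_m\in\mathcal X$, at most $d_{\rm DS}$ indices $i$ satisfy*
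$$\mathcal A\bigl(\{(z_j,h(z_j))\}_{j\ne i}\bigr)(z_i)\ne h(z_i).$$

On inputs inconsistent with $\mathcal H$, we let $\mathcal A$ return a fixed classifier.

**Lemma A.2** (Natarajan, 1989; see Shalev-Shwartz and Ben-David, 2014, Lemma 29.4). *A subset of $[\ell]^m$ with Natarajan dimension at most $d$ has at most $(m\ell^2)^d$ elements.*

**Proof of Proposition 2.1.** Say that a menu *misses* an example if the example is good and is not covered. We first claim that, in any finite sequence of examples, at most $d_{\rm DS}$ are missed by the menu built from the others.

Let $I$ index the good examples. If example $i$ is missed, choose $z_i\in U(x_i)$ at which the menu built from the others omits $y_i$. For the remaining $i\in I$, choose any $z_i\in U(x_i)$. Then $y_i=h(z_i)$ for all $i\in I$. The label $\mathcal A(\{(z_j,y_j)\}_{j\in I\setminus\{i\}})(z_i)$ belongs to the menu built without example $i$, so it differs from $y_i$ whenever $i$ is missed. Lemma A.1 proves the claim.

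We pass to high probability by the forward and backward argument of Aden-Ali et al. (2023). Let $p_t$ be the mass missed by the menu built from the first $t-1$ examples, and let $\xi_t$ indicate that this menu misses example $t$. Menus grow with the sample, so $p_t\ge p_{n+1}$ for $t\le n$. All sums and products below run over $n/2<t\le n$.

Condition on the multiset of the first $t$ examples and on the sequence of later examples. This determines $\xi_{t+1},\dots,\xi_n$. By exchangeability and the claim, $\xi_t=1$ with conditional probability at most $d_{\rm DS}/t$. Since $\sum1/t\le1$,
$$\mathbb E\,2^{\sum\xi_t}\le\prod(1+d_{\rm DS}/t)\le e^{d_{\rm DS}}.$$
Given the first $t-1$ examples, $2^{-\xi_t}$ has mean $1-p_t/2\le e^{-p_t/2}$. Hence
$$\mathbb E\bigl[2^{-\sum\xi_t}e^{\sum p_t/2}\bigr]\le1.$$
By Cauchy–Schwarz, $\mathbb E\,e^{np_{n+1}/8}\le\mathbb E\,e^{\sum p_t/4}\le e^{d_{\rm DS}/2}$. Markov's inequality gives the stated bound on $p_{n+1}$. ∎

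The next lemma performs one reduction of the menu size.

**Lemma A.3.** *Let $\Lambda$ be a menu of size $\ell$, and let $b,m\ge1$ be integers. There is a deterministic rule that maps any $m$ labeled points to a menu $\Lambda'$ of size $b$, with the following property. If $h\in\mathcal H$, the points $z_1,\dots,z_m,z$ are i.i.d., and the rule is given $(z_i,h(z_i))_{i\le m}$, then*
$$\Pr\bigl[h(z)\in\Lambda(z)\setminus\Lambda'(z)\bigr]\le\frac{d_{\rm N}\bigl(\log(m+1)+2\log\ell\bigr)}{(m+1)\log(b+1)}.$$

*Proof.* For a nonempty finite $Z\subseteq\mathcal X$, let $\mathcal P_Z$ be the set of restrictions $h'|_Z$ with $h'\in\mathcal H$ and $h'(v)\in\Lambda(v)$ for all $v\in Z$. After relabeling each coordinate, Lemma A.2 gives $|\mathcal P_Z|\le(|Z|\ell^2)^{d_{\rm N}}$.

For $p\in\mathcal Q\subseteq\mathcal P_Z$, call $v\in Z$ *heavy for $p$ in $\mathcal Q$* if at least $b+1$ members of $\mathcal Q$ agree with $p$ outside $v$. If $\mathbf p$ is uniform on $\mathcal Q$, the chain rule for entropy gives
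$$\log|\mathcal Q|\ge\sum_{v\in Z}H(\mathbf p_v\mid \mathbf p_{Z\setminus\{v\}})\ge\log(b+1)\cdot\mathbb E\,\#\{v\text{ heavy for }\mathbf p\text{ in }\mathcal Q\}.$$
So every nonempty $\mathcal Q$ has a member with at most $\log|\mathcal P_Z|/\log(b+1)$ heavy points. For each $Z$, fix an order on $\mathcal P_Z$ by repeatedly removing such a member from the remaining set.

The rule retains the training points whose labels lie in $\Lambda$. To compute $\Lambda'(z)$, it lets $Z$ consist of $z$ and the retained points. Among the members of $\mathcal P_Z$ that agree with all retained labels, it takes the last $b$ in the removal order, or all of them if there are fewer. It outputs their values at $z$.

Now fix $m+1$ points labeled by $h$. Let $Z$ be the set of those whose labels lie in $\Lambda$, which we may assume is nonempty, and let $p=h|_Z$. Leave out a point $z_i\in Z$ and evaluate the rule there. The rule uses this same set $Z$, and $p$ agrees with the retained labels.

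If the rule omits $h(z_i)$, then $b$ other patterns that agree with the retained labels are removed after $p$. These patterns differ from $p$ only at $z_i$. So $z_i$ occurs just once among the $m+1$ points, and it was heavy for $p$ when $p$ was removed. The number of such indices $i$ is therefore at most $\log|\mathcal P_Z|/\log(b+1)$. Exchangeability completes the proof. ∎

**Proof of Proposition 2.2.** Let $J=\lceil2\log n\rceil$. Put $\ell_j=2^{2^{J-j}}$ for $0\le j\le J$, and $\ell_{J+1}=1$. The menu $\Lambda_0=\Lambda$ has size $\ell_0$.

For $j=1,\dots,J+1$, apply Lemma A.3 to $\Lambda_{j-1}$ with a fresh block of $m$ labeled points, obtaining a menu $\Lambda_j$ of size $\ell_j$. At $z$, predict the element of $\Lambda_{J+1}(z)$, or a default label if this set is empty. Call this deterministic learner $\mathcal B$.

Suppose the training and test points are i.i.d. from a distribution on $E$. The test label lies in $\Lambda_0$, so an error requires that it is lost at some stage. Apply Lemma A.3 conditionally on the earlier blocks. Stage $j\le J$ loses the label with probability at most
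$$\frac{d_{\rm N}\bigl(2^{j-J}\log(m+1)+4\bigr)}{m+1},$$
and the last stage loses it with probability at most $d_{\rm N}(\log(m+1)+2)/(m+1)$. The expected error of $\mathcal B$ is thus at most
$$\frac{d_{\rm N}\bigl(3\log(m+1)+4J+2\bigr)}{m+1}.$$
Since $d_{\rm N}\le n$, this is at most $1/3$ for some $m=O(d_{\rm N}\log n)$. In total, $\mathcal B$ uses $m_0=(J+1)m=O(d_{\rm N}\log^2n)$ points.

The rest is the argument of David, Moran and Yehudayoff (2016). For every distribution on $E$, some tuple in $E^{m_0}$ makes $\mathcal B$ err with probability at most $1/3$. By the minimax theorem, there is a distribution on $E^{m_0}$ under which each point of $E$ is misclassified with probability at most $1/3$.

Draw $k=\lceil36\ln n\rceil+1$ tuples from this distribution independently. By Hoeffding's inequality, the probability that some point of $E$ is misclassified by at least half of the $k$ outputs is at most $n^2e^{-k/18}<1$. Take $\kappa=km_0$, and let $\rho$ return the plurality vote of the outputs of $\mathcal B$ on $k$ consecutive blocks of length $m_0$. ∎

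**Proof of Proposition 2.3.** Condition (1) gives $d_{\rm N}\le n$, so Proposition 2.2 applies.

*Size of the tree.* Assign to each node the potential $\Psi=2^{-t/\lambda}w(I)$. At the root, $\Psi\le nK^{1/\lambda}\le2n$. At every node that is not a leaf, $\Psi\ge1$.

A vote for $g$ multiplies $W_i$ by $1+3e_i(g)$. Since $\lambda\ge1$, it multiplies $w_i$ by at most $1+3e_i(g)/\lambda$. It therefore multiplies $\Psi$ by at most
$$2^{-1/\lambda}(1+0.3/\lambda)\le e^{-1/(3\lambda)}.$$

At a discarding node, every $\sigma$ satisfies $\sum_{i\in I}w_ie_i(g_\sigma)>w(I)/10$. The retained indices contribute at most $w(I)/20$ to this sum, so the discarded ones have weight more than $w(I)/20$. Passing to any child thus multiplies $\Psi$ by at most $e^{-1/20}$.

Every path from the root consequently has at most $T$ votes and at most $F$ discarding steps, where
$$T=\lfloor3\lambda\ln(2n)\rfloor+1,\qquad F=\lfloor20\ln(2n)\rfloor+1.$$
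Only discarding nodes branch, and each has $n^{2\kappa}$ children. Hence $|\mathcal F|\le n^{2\kappa F}$, which is the first assertion.

*Correctness at a leaf.* At a leaf, every $i\in I$ and $z\in U(x_i)$ satisfy
$$4^{N_i(z)/\lambda}\le w_i\le w(I)<2^{t/\lambda}.$$
Thus $N_i(z)<t/2$, and the output of the leaf fails on no example in $I$.

*A path that keeps the relevant examples.* Let $I^\star$ index the examples of the second sample that are good and covered. For $i\in I^\star$, every $z_{ij}$ satisfies $y_i=h(z_{ij})\in\Lambda(z_{ij})$. By Proposition 2.2, at every node there is a $\sigma$ such that
$$g_\sigma(z_{ij})=y_i\quad\text{for all }i\in I^\star\text{ and }j\in[n].$$
Define a path from the root by choosing the first such $\sigma$ at each discarding node.

Fix $t\le T$, and condition on the sample and on all seeds whose first index is less than $t$. This determines whether the path reaches a sequence $G$ of length $t$ and, if so, which one. The points $z_{ij}$ associated with that $G$ are then independent, with $z_{ij}\sim\pi_i$. They do not change during discarding steps.

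Fix $\sigma$ and $i$, and condition further on the points named in $\sigma$. Now $g_\sigma$ is fixed, while at least $n-\kappa$ of the points $z_{i1},\dots,z_{in}$ remain independent draws from $\pi_i$. Hence
$$\Pr\bigl[e_i(g_\sigma)>1/20\text{ and }g_\sigma(z_{ij})=y_i\text{ for all }j\bigr]\le e^{-(n-\kappa)/20}.$$
The union of these events over $t,\sigma,i$ has probability at most $(T+1)n^{2\kappa+1}e^{-(n-\kappa)/20}$, which is at most $\delta$ by (1). Outside this union, the path never discards an index of $I^\star$. Its output $f^\star$ then fails on no example in $I^\star$.

*Generalization.* Any fixed sequence $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_t)$ with $t\le T$ defines a classifier $f_{\boldsymbol\sigma}$: start from the empty $G$, append $g_{\sigma_1},\dots,g_{\sigma_t}$ in turn, and take the plurality vote. Every member of $\mathcal F$ has this form, because the candidates do not depend on $I$. There are at most $2n^{2\kappa T}$ such sequences.

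A point $z_{ij}$ depends only on $(x_i,y_i)$, its seed, and the earlier votes. By induction, $f_{\boldsymbol\sigma}$ depends only on the seeds and on the examples whose indices occur in $\boldsymbol\sigma$. There are at most $\kappa T$ of these, and $\kappa T\le n/2$ by (1).

Let $\mathrm{Err}(f)$ be the set of good, covered examples on which $f$ fails. The remaining examples are independent of $f_{\boldsymbol\sigma}$, so
$$\Pr\bigl[P(\mathrm{Err}(f_{\boldsymbol\sigma}))>\beta\text{ and the sample avoids }\mathrm{Err}(f_{\boldsymbol\sigma})\bigr]\le e^{-\beta n/2}.$$
For $\beta=\frac2n\bigl(2\kappa T\ln n+\ln(2/\delta)\bigr)$, the union over $\boldsymbol\sigma$ has probability at most $\delta$. Together with the previous step, this gives $P(\mathrm{Err}(f^\star))\le\beta$ with probability at least $1-2\delta$. Finally, $\kappa T\ln n=O(\lambda d_{\rm N}\log^5n)$. ∎

**Proof of Theorem 2.1.** If (1) fails, the bound is trivial once $C\ge C_0$. In particular, the learner may output anything when $\lambda>n$ or $d_{\rm N}>n$. So assume (1). Then $\Lambda_S$ has size $2^{\lambda n}\le2^{n^2}$.

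Fix $h\in\mathcal H$ with $R(h)\le R^\star+1/n$. Apply Proposition 2.1 to the first sample and then, conditionally on that sample, Proposition 2.3 to the second. Every example is either not good, good but not covered, or good and covered. So with probability at least $1-3\delta$, some $f\in\mathcal F$ satisfies
$$R(f)\le R^\star+\alpha,\qquad \alpha=O\left(\frac{d_{\rm DS}+\lambda d_{\rm N}\log^5n+\log(1/\delta)}{n}\right).$$

The third sample is independent of $\mathcal F$. Let $\widehat R$ be its empirical robust risk, and let $\eta=\ln(2|\mathcal F|/\delta)/n$. By Bernstein's inequality, with probability at least $1-\delta$, every $g\in\mathcal F$ satisfies $|\widehat R(g)-R(g)|\le\sqrt{2R(g)\eta}+\eta$. Since $\widehat R(\hat f)\le\widehat R(f)$,
$$R(\hat f)\le R(f)+\sqrt{2R(f)\eta}+\sqrt{2R(\hat f)\eta}+2\eta.$$
Solving for $R(\hat f)$ gives
$$R(\hat f)\le R(f)+O\bigl(\sqrt{R(f)\eta}+\eta\bigr)\le R^\star+O\bigl(\sqrt{R^\star\eta}+\alpha+\eta\bigr).$$
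Substitute the bound on $|\mathcal F|$ and replace $\delta$ by $\delta/4$ throughout. ∎

For the lower bounds we use the following form of a standard argument.

**Lemma A.4.** *Let $h$ be a random member of $\mathcal H$, and let $\zeta_1,\dots,\zeta_N$ be random examples on which $h$ does not fail. Suppose that, for each $i$, every classifier chosen as a function of $(\zeta_j)_{j\ne i}$ fails on $\zeta_i$ with probability at least $1/2$. Add a point $x_0$, with $U(x_0)=\{x_0\}$, that all hypotheses label $0$. This changes neither dimension.*

*Then, for $\varepsilon\le1/4$, every learner using at most $N/(16\varepsilon)$ examples has $R(\hat f)>\varepsilon$ with probability at least $1/6$ under some $P$ with $R^\star=0$.*

*Proof.* Let $P$ put mass $4\varepsilon/N$ on each $\zeta_i$ and the remaining mass on $(x_0,0)$. Generate the sample by drawing indices independently of the $\zeta_i$. A given index $i$ is drawn with probability at most $1/4$.

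Condition on the indices and on the learner's randomness. If $i$ was not drawn, the output is a function of $(\zeta_j)_{j\ne i}$. Hence the fraction $V$ of the $\zeta_i$ on which the output fails has mean at least $3/8$. Since $V\le1$, we get $\Pr[V>1/4]\ge1/6$. On this event $R(\hat f)\ge4\varepsilon V>\varepsilon$. By averaging, the same holds for some fixed realization of $P$. ∎

**Proof of Proposition 2.4.** First take $d=1$. A *configuration* $\theta=(a,c)$ consists of bits $a_i$ for $i\in[r]$ and $c_{ij}$ for $i\ne j$, such that
$$c_{ij}+c_{ji}=a_ia_j\quad\text{in }\mathbb F_2.\tag{2}$$
Write $c_i=(c_{ij})_{j\ne i}$.

The domain consists of points $x_{i,b,u}$ and $z_{i,u^0,u^1}$, where $i\in[r]$, $b\in\mathbb F_2$ and $u,u^0,u^1\in\mathbb F_2^{[r]\setminus\{i\}}$. Put
$$U(x_{i,b,u})=\{x_{i,b,u}\}\cup\{z_{i,u^0,u^1}:u^b=u\},$$
and let each $z$-point be its own only perturbation. These sets have size at most $2^{r-1}+1\le2^r$. For each $i$, the hypothesis $h_\theta$ equals $a_i$ on $U(x_{i,a_i,c_i})$. Everywhere else it outputs the private label $\theta$.

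*The DS dimension is at most one.* Suppose that two points carry a pseudo-cube. A pattern containing a private label determines the hypothesis, so it has no neighbor that keeps this label. The pseudo-cube therefore uses only the labels $0$ and $1$, and equals $\{0,1\}^2$.

A point $x_{i,b,u}$ never receives the label $1-b$, so the two points have the form $z_{i,u^0,u^1}$ and $z_{j,v^0,v^1}$. If $i=j$, their labels agree whenever both are binary, so $i\ne j$. A configuration realizing the pattern $(s,t)$ has $a_i=s$, $c_i=u^s$, $a_j=t$ and $c_j=v^t$. By (2),
$$u^s_j+v^t_i=st\qquad\text{for all }s,t\in\mathbb F_2.$$
Summing these four equations gives $0=1$, a contradiction.

*Each example is unpredictable from the others.* Let $\theta$ be uniform, and let $\zeta_i=(x_{i,a_i,c_i},a_i)$. Then $h_\theta$ fails on none of these examples.

Fix $i$. Consider the map that replaces $a_i$ by $a_i+1$, replaces $c_{ij}$ by $c_{ij}+a_j$ for all $j\ne i$, and changes nothing else. It preserves (2), is an involution, and fixes every $\zeta_j$ with $j\ne i$. The two paired values of $\zeta_i$ have the form $(x_{i,0,u^0},0)$ and $(x_{i,1,u^1},1)$. Both perturbation sets contain $z_{i,u^0,u^1}$, so every classifier fails on at least one of the two. The hypothesis of Lemma A.4 thus holds with $N=r$.

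*General $d$.* Take $d$ disjoint copies of the domain, and let a hypothesis choose a configuration separately on each copy. Any $d+1$ points include two from the same copy, and the projection of a pseudo-cube onto two coordinates is a pseudo-cube. So the DS dimension is at most $d$. With independent uniform configurations, Lemma A.4 applies with $N=dr$. ∎

**Proof of Theorem 2.2.** The upper bounds follow from Theorem 2.1, with $n$ a sufficiently large multiple of $B\log^5B$. Since $M$ and $M_{\rm re}$ are worst-case quantities and $M\ge M_{\rm re}$, it suffices to prove each term of the lower bounds separately.

Binary classes with $U(x)=\{x\}$ give $M=\Omega((d_{\rm N}+\log(1/\delta))/\varepsilon^2)$ and $M_{\rm re}=\Omega(\log(1/\delta)/\varepsilon)$ (Anthony and Bartlett, 1999, Theorems 5.2 and 5.3).

Brukhim et al. (2022) construct a class of Natarajan dimension one and infinite DS dimension. Hence there is a pseudo-cube of dimension $d_{\rm DS}$ with Natarajan dimension one. View it as a class on $[d_{\rm DS}]$ with $U(i)=\{i\}$, and let $h$ be a uniform member. Given the other coordinates, $h(i)$ is uniform over at least two labels. Lemma A.4 with $\zeta_i=(i,h(i))$ gives $M_{\rm re}\ge d_{\rm DS}/(16\varepsilon)$.

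For $K\ge4$, use Proposition 2.4 with $d=d_{\rm N}$ and $r=\lfloor\log K\rfloor$. Both dimensions of that class are at most $d_{\rm N}$, so $M_{\rm re}=\Omega(\lambda d_{\rm N}/\varepsilon)$. For $K<4$ we have $\lambda d_{\rm N}\le3d_{\rm DS}$, and the previous bound suffices. ∎

**Proof of Corollary 2.1.** Let $\mathcal N$ be a maximal subset of $\mathbb R^D$ with pairwise distances greater than $\gamma\tau/2$. Let $q(z)$ be a nearest point of $\mathcal N$ to $z$, with fixed tie-breaking, so that $\|q(z)-z\|\le\gamma\tau/2$. Define
$$U(x)=\{v\in\mathcal N:\|v-x\|\le(1+\gamma/2)\tau\}.$$
Comparing volumes gives $1\le|U(x)|\le(3+4/\gamma)^D\le(7/\gamma)^D$.

The learner and its analysis use $x$ only through $U(x)$. They therefore apply to the restriction of $\mathcal H$ to the countable set $\mathcal N$. Let $f$ be the resulting classifier, and output $f\circ q$.

If $\|z-x\|\le\tau$, then $q(z)\in U(x)$, so $R_\tau(f\circ q)\le R(f)$. Also, $U(x)$ lies in the ball of radius $(1+\gamma)\tau$ around $x$, so $R(h)\le R_{(1+\gamma)\tau}(h)$ for every $h\in\mathcal H$. Theorem 2.1 with $K=\lfloor(7/\gamma)^D\rfloor$ gives the result. ∎

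**Proof of Corollary 2.2.** Replace the undefined values of each hypothesis by a label private to that hypothesis. This leaves its robust risk on binary-labeled data unchanged. As in the proof of Proposition 2.4, a pseudo-cube of dimension at least two contains no private label, so it is a full Boolean cube. The new class thus has DS dimension at most $d$, and Theorem 2.2 gives the upper bound. Replacing any private labels in the learner's output by $0$ cannot increase its risk.

For the lower bound, total binary classes give the $1/\varepsilon^2$ term, which dominates when $K<4$. For $K\ge4$, the class of Proposition 2.4, with its private labels read as undefined, has VC dimension at most $d$ and gives the other term. ∎
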